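# ABox Consistency and Instance Checking in PDL with Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Szałas gave an ExpTime tableau procedure for consistency of an ABox w.r.t. a TBox in PDL, and showed that instance checking is coNP-complete in data complexity. We extend both results to PDL with recursive (visibly pushdown) programs, where decidability of ABox consistency was open. We show that this problem is 2ExpTime-complete. For programs whose stacks stay in a given nonempty suffix-closed regular set, the data complexity of instance checking is coNP-complete if the set is finite, PSpace-complete if it is infinite but has boundedly many words of each length, and ExpTime-complete otherwise. For deterministic test-free programs with stack sets of the first two kinds, we prove a coNP/PSpace dichotomy program by program. Finally, satisfiability with recursive programs is undecidable when atomic programs must be deterministic.

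## 1 Introduction

Propositional dynamic logic (PDL), due to Fischer and Ladner [10], describes programs built from atomic steps and tests by regular operations. It can also be read as the description logic $\mathcal{ALC}_{reg}$. A TBox is then a set of global assumptions, and an ABox is a set of facts about named states. The main reasoning tasks are consistency of an ABox w.r.t. a TBox and instance checking.

Nguyen and Szałas [22] extended the "and-or" graphs of Pratt [24] to an ExpTime procedure for the first task. They also proved that the second is coNP-complete in data complexity. Both bounds are now known for richer logics. Calvanese et al. [6] obtained the ExpTime bound for $\mathcal{ZIQ}$, $\mathcal{ZOQ}$ and $\mathcal{ZOI}$, each of which has two of converse, nominals and counting. The coNP bound was proved by Jung et al. [18] in the presence of converse, and by Bednarczyk [3] for these three logics. In all these results the programs are regular.

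Regular programs cannot match procedure calls with returns, while arbitrary context-free programs make PDL undecidable [14]. After the positive results of Koren and Pnueli [19] and Harel and Raz [15], Löding, Lutz and Serre [21] introduced *recursive PDL* (RPDL), whose programs are visibly pushdown automata [1]. They proved that its satisfiability problem is 2ExpTime-complete.

That result covers TBoxes but not ABoxes. ABoxes cannot be handled through nominals, since Bednarczyk [2] showed that nominals cause undecidability already with the program $\{\sigma^n\rho^n\}$. Converse [11] and the Self operator [2] also make RPDL undecidable. ABoxes and counting are left open in [2]. We know of no earlier data complexity result for RPDL.

In this paper we prove the following.

1. Consistency of an ABox w.r.t. a TBox in RPDL is 2ExpTime-complete. Our procedure runs in exponential time on inputs from ordinary PDL (Theorem 6.3).
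2. For the programs whose stacks stay in a nonempty suffix-closed regular set $K$, the data complexity of instance checking is complete for coNP, PSpace or ExpTime, according to the growth of $K$ (Theorem 7.3). For full RPDL it is ExpTime-complete.
3. Suppose we add to PDL deterministic test-free programs, each with boundedly many stacks of each height. The data complexity is PSpace-complete if one of them can test two numbers for equality, in a precise sense, and coNP-complete otherwise (Theorem 7.5). For example, the coNP bound of [22] extends to the non-regular program $\{\sigma^i\rho^j\mid j\le i\}$, whereas $\{\sigma^n\rho^n\}$ gives PSpace-completeness.
4. Over models with deterministic atomic programs, satisfiability is undecidable for PDL with one fixed recursive program (Theorem 8.1). Hence counting cannot be added to the first result.

Several tools are borrowed. Splitting an ABox into one problem per named state is the precompletion technique [17]. Our tableaux follow one eventuality at a time, as in focus games [20] and the tree models of [21]. We summarize well-matched paths as in the determinization of [1]. The PSpace upper bound uses alternating word automata in the manner of Serre [26]. The PSpace lower bound follows Göller and Lohrey [12] in combining serializability with Chinese remaindering, although our encoding is different.

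Sections 2 and 3 define the logic and the problems. Section 4 gives a tableau calculus, and Section 5 applies it to ABoxes. Section 6 derives decision procedures, and Section 7 classifies the data complexity. Section 8 treats deterministic atomic programs, and Section 9 concludes. The appendices prove soundness and completeness and the lower bounds for data complexity.

## 2 Propositional Dynamic Logic with Recursive Programs

The atomic programs are partitioned into *calls*, *returns* and *internal* programs, with infinitely many of each kind. Formulas and programs of RPDL are given by

$$\varphi ::= \top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\alpha\rangle\varphi,\qquad \alpha ::= \sigma\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\varphi?\mid A .$$

Here $p$ is a proposition, $\sigma$ is an atomic program, and $A$ is an automaton as defined next. The other connectives and $[\alpha]\varphi$ are the usual abbreviations.

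A *stack* is a finite word with its top on the left. We use five partial operations on stacks:

$$\mathsf{keep}:s\mapsto s,\quad \mathsf{push}_\gamma:s\mapsto\gamma s,\quad \mathsf{pop}_\gamma:\gamma s\mapsto s,\quad \mathsf{zero}:\varepsilon\mapsto\varepsilon,\quad \mathsf{reset}:s\mapsto\varepsilon .$$

A (visibly pushdown) *automaton* $A$ has finitely many control states, an initial state, a set of final states, and finitely many transitions. A transition changes the control state, reads an atomic program or a test, and applies an operation. Calls use a $\mathsf{push}$, returns use a $\mathsf{pop}$ or $\mathsf{zero}$, and internal programs and tests use $\mathsf{keep}$. The operation $\mathsf{reset}$ is reserved for Section 4.

A *configuration* is a pair $(q,s)$ of a control state and a stack. The automaton starts with the empty stack and accepts by final state. Its language is $L(A)$. It is *deterministic* if at most one transition applies to each configuration and letter. Its *stack set* consists of the stacks of its reachable configurations.

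Kripke models $\mathcal M$ and the semantics of the PDL constructs are as usual. We read a word as the sequential composition of its letters and put $A^{\mathcal M}=\bigcup_{u\in L(A)}u^{\mathcal M}$. A model *validates* a set of formulas if they hold at all its states.

For a set $\mathcal C$ of automata, $\mathrm{PDL}(\mathcal C)$ is the fragment that uses only automata from $\mathcal C$. For a set $K$ of stacks, $\mathrm{PDL}_K$ is the fragment that uses only automata whose stack sets are contained in $K$. All these fragments contain PDL.

We need the following result on pushdown reachability [4, 9]. It applies to all five operations, since $\mathsf{reset}$ can be simulated by a popping loop.

**Fact 2.1.** *Given a pushdown system, finitely many initial configurations and a control state $q$, one can compute in polynomial time a nondeterministic finite automaton (NFA) for the set of stacks reachable with $q$.*

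Stack sets are therefore regular. They are also nonempty and suffix-closed.

A language is *slender* if the number of its words of each length is bounded by a constant. An automaton that uses its stack as a counter has a slender stack set. The next lemma is a form of the known description of slender regular languages [23].

**Lemma 2.2.** *A slender regular language is a finite union of sets $xy^*z$. Every other regular language contains a set $xu^*yv^*z$ with $|u|=|y|=|v|$ and $u\ne y$.*

*Proof.* Take a deterministic finite automaton for the language in which every state lies on an accepting path.

Suppose that some state on a cycle has a second outgoing edge, and that this edge starts a path to a state on a cycle. Let $u$, $y$, $v$ label the first cycle, the path and the second cycle. Then $u$ and $y$ begin with different letters. Replace $u$ and $v$ by powers of a common length at least $|y|$. Prolong $y$ along the second cycle to that length, rotating $v$ accordingly. This gives a set $xu^*yv^*z$ as required. The words $xu^iyv^jz$ are pairwise distinct, so the language is not slender.

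Otherwise, a path that departs from a cycle never meets a cycle again. The language is then a finite union of sets $xy^*z$, and so is slender. ◁

## 3 The Problems Considered

A *TBox* $\Gamma$ is a finite set of formulas. An *ABox* $\mathcal A$ is a finite nonempty set of assertions $a{:}\varphi$ and $\sigma(a,b)$, where $a$ and $b$ are *state variables*. A model interprets state variables as states. The ABox is *consistent w.r.t.* $\Gamma$ if some model validates $\Gamma$ and satisfies all the assertions.

*Instance checking* asks whether $\varphi$ holds at $a$ in all such models. Equivalently, it asks whether $\mathcal A\cup\{a{:}\neg\varphi\}$ is inconsistent w.r.t. $\Gamma$.

For *data complexity* we follow [22]. The query $(\Gamma,\varphi,a)$ is fixed, and the input ABox has only assertions $b{:}p$ and $\sigma(b,b')$. Assertions whose proposition or atomic program does not occur in the query are irrelevant, and we delete them. The data complexity of a logic is *complete* for a class if every query gives a problem in the class and some query gives a hard one.

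**Example 3.1.** Let $\sigma$ be a call, $\rho$ a return, and $L(A)=\{\sigma^n\rho^n\mid n\ge1\}$. Consider an ABox consisting of $a{:}[A]p$, $\sigma(a,b)$, and a $\sigma$-cycle of length $d$ through $a$. It forces $p$ after $n$ $\rho$-steps from $b$ exactly when $n\ge 1$ and $n\equiv1\pmod d$. So one formula can impose infinitely many different requirements on $b$, depending on the data. The labels used in [22], which are subsets of a fixed closure, cannot record them.

## 4 A Tableau Calculus for RPDL

Let $\mathit{cl}$ consist of $\top$, all subformulas of the input (including those in tests), and $\neg\delta$ for each diamond formula $\delta$ among them. Let $\Pi$ be the set of atomic programs in the input. In the setting of data complexity, both sets are fixed.

A *type* is a set $t\subseteq\mathit{cl}$ that contains $\Gamma\cup\{\top\}$ and respects the truth tables of $\neg$ and $\wedge$ on $\mathit{cl}$.

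For each $\delta=\langle\alpha\rangle\varphi$ in $\mathit{cl}$, apply the usual translation of regular expressions into automata to $\alpha;\varphi?$. Write empty moves as $\top?$, and give every transition created by the translation the operation $\mathsf{reset}$. Replace each occurrence of an automaton $A$ by a fresh copy of $A$. The copy is entered at its initial state and left from its final states by $\top?$-transitions with $\mathsf{reset}$. Call the result $B_\delta$ and its initial state $i_\delta$. Up to trivial tests, it accepts the words of $\alpha;\varphi?$.

Let $B$ be the disjoint union of all $B_\delta$ and a non-final state $\iota$. The state $\iota$ has a loop for every $\sigma\in\Pi$ and a $(\neg\delta)?$-transition to every $i_\delta$, all with $\mathsf{reset}$. Thus $B$, started in $\iota$, searches for a diamond that has wrongly been declared false. The size of $B$ is polynomial. Let $Q$ be its set of control states.

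A *typed graph* has edges labeled by $\Pi$ and a type $\lambda(w)$ at each vertex $w$. A run of $B$ on it follows a $\sigma$-edge when reading $\sigma$. It may read $\psi?$, staying at $w$, if $\psi\in\lambda(w)$. A configuration $c$ *accepts at* $w$ if some run from $(w,c)$ reaches a final state.

Every model that validates $\Gamma$ is a typed graph, with the sets of true formulas as types. In such a model $\delta$ holds at $w$ iff $(i_\delta,\varepsilon)$ accepts at $w$. Hence $(\iota,\varepsilon)$ accepts nowhere.

An *obligation set* is a possibly infinite set $X$ of configurations of $B$ that contains $(\iota,\varepsilon)$. The pair $(t,X)$ is *realizable* if some model validating $\Gamma$ has a state of type $t$ at which no member of $X$ accepts.

Let $R_\sigma$ be the relation on configurations given by the $\sigma$-transitions of $B$. Let $T_t$ be the reflexive-transitive closure of the relation given by the $\psi?$-transitions with $\psi\in t$. We compose relations from left to right and write $XR$ for the image of $X$ under $R$.

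The *tableau for* $(t_0,X_0)$ is an "and-or" graph with "and"-nodes $(t,X,c)$, "or"-nodes $[t,X,c]$, and an end node $\checkmark$. The *focus* $c$ is a configuration, except in the root $(t_0,X_0T_{t_0},-)$. The edges are the instances of the following rules.

| Rule | Node | Successor | Condition |
|---|---|---|---|
| (new) | $(t,X,c)$ | $[t,X,(i_\delta,\varepsilon)]$ | $\delta\in t$ is a diamond formula |
| (continue) | $(t,X,c)$ | $[t,X,c]$ | $c\ne-$ |
| (done) | $[t,X,c]$ | $\checkmark$ | $cT_t$ contains a final configuration |
| (trans) | $[t,X,c]$ | $(t',XR_\sigma T_{t'},c')$ | $\sigma\in\Pi$, $t'$ is a type, $c'\in cT_tR_\sigma$ |

A *marking* is a subtree of the unfolding of the tableau that contains the root, all successors of each of its "and"-nodes, and exactly one successor of each of its "or"-nodes. It is *consistent* if it has two properties:

- **local consistency:** no set $X$ in it contains a final configuration;
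- **global consistency:** every infinite branch uses (new) infinitely often.

A consistent marking is thus a winning strategy in a Büchi game on the tableau.

**Theorem 4.1 (Soundness and Completeness).** *A pair $(t,X)$ is realizable iff its tableau has a consistent marking. In that case it is realized at the root of a tree-shaped model.*

The proof is in Appendix A.

## 5 Dealing with ABoxes

A *typing* of $\mathcal A$ assigns a type $t_a$ to each state variable, with $\varphi\in t_a$ for every assertion $a{:}\varphi$. A typing turns $\mathcal A$ into a finite typed graph. Let $X_a$ be the set of all $c$ such that, for some $b$, a run on this graph leads from $(b,(\iota,\varepsilon))$ to $(a,c)$.

**Theorem 5.1.** *$\mathcal A$ is consistent w.r.t. $\Gamma$ iff it has a typing for which every pair $(t_a,X_a)$ is realizable.*

The proof is in Appendix A.

The runs of $B$ on the typed ABox are those of a pushdown system of polynomial size. By Fact 2.1, each $X_a$ is *given by an NFA* computable in polynomial time. By this we mean that, for each $q\in Q$, the NFA has a state from which it accepts $\{s\mid(q,s)\in X_a\}$.

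## 6 Decision Procedures for RPDL

### 6.1 Representing a Tableau by a Stack

For an operation $o$ and $S\subseteq Q\times Q$, let $o[S]$ relate $(q,s)$ to $(q',o(s))$ whenever $(q,q')\in S$ and $o(s)$ is defined. A union of such relations is

- *neutral* if it uses only $\mathsf{keep}$ and $\mathsf{reset}$;
- *rising* if it uses only pushes and $\mathsf{reset}$;
- *falling* if it uses only pops, $\mathsf{zero}$ and $\mathsf{reset}$.

Each such union is described by one subset of $Q\times Q$ per operation. Operations compose, from left to right, as follows:

- $\mathsf{keep}$ is a unit, and $\mathsf{push}_\gamma\,\mathsf{pop}_\gamma=\mathsf{keep}$;
- $\mathsf{push}_\gamma\,\mathsf{pop}_{\gamma'}$ for $\gamma\neq\gamma'$, $\mathsf{push}_\gamma\,\mathsf{zero}$ and $\mathsf{reset}\,\mathsf{pop}_\gamma$ are empty;
- $\mathsf{push}_\gamma\,\mathsf{reset}=\mathsf{reset}\,\mathsf{zero}=\mathsf{reset}\,\mathsf{reset}=\mathsf{reset}$.

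Consequently, a product of neutral relations is neutral, a neutral relation followed by a falling one is falling, and a rising relation followed by a falling one is neutral. Every $T_t$ is neutral. The relation $R_\sigma$ is rising for a call, falling for a return, and neutral otherwise.

Let $E$ be the finite set of falling relations, and let $\mathrm{st}(X)$ be the set of control states occurring in $X$. If $R$ is neutral or rising, then $\mathrm{st}(XR)$ depends only on $\mathrm{st}(X)$ and $R$. The *profile* of $X$ is the map

$$\pi_X:E^*\to2^Q,\qquad \pi_X(e_1\cdots e_d)=\mathrm{st}(Xe_1\cdots e_d).$$

**Lemma 6.1.** *The game on the tableau for $(t_0,X_0)$ is equivalent to a pushdown game with one extra component $\bar e\in E^*$. A move either ignores $\bar e$, or appends a letter to it and reads $\pi_{X_0}$ at the new word. The rules of this game do not depend on $X_0$ and can be computed in time exponential in $|\mathit{cl}|+|B|$.*

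*Proof.* Along a path from the root, maintain a factorization

$$X=X_0\,\bar e\,N_0\,R_{\sigma_1}N_1\cdots R_{\sigma_k}N_k ,$$

where the $N_i$ are neutral and the $\sigma_i$ are calls. Initially $\bar e$ is empty, $k=0$ and $N_0=T_{t_0}$. An application of (trans) with $\sigma$ and $t'$ has the following effect.

- If $\sigma$ is internal, replace $N_k$ by $N_kR_\sigma T_{t'}$.
- If $\sigma$ is a call, append the factors $R_\sigma$ and $T_{t'}$.
- If $\sigma$ is a return and $k>0$, replace the last three factors by the neutral relation $N_{k-1}(R_{\sigma_k}N_kR_\sigma)T_{t'}$.
- If $\sigma$ is a return and $k=0$, append the letter $N_0R_\sigma$ to $\bar e$ and put $N_0=T_{t'}$.

The pushdown store holds *frames* $F_i=(\sigma_i,P_i,N_i,\gamma_i)$ for $0\le i\le k$, where $\sigma_0$ is a dummy. The set $P_i$ is $\mathrm{st}$ of the part of the product preceding $N_i$. A call computes $P_{k+1}$ from $P_k$, $N_k$ and $\sigma$. Only the last case above needs the profile, to set $P_0=\pi_{X_0}(\bar e)$. Local consistency can be read off $P_k$ and $N_k$.

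Each $\gamma_i$ is a stack symbol or a marker $\bot$, and $\gamma_0=\bot$. The stack of the focus is the part of $\gamma_k\gamma_{k-1}\cdots$ before the first $\bot$. A push of the focus puts its symbol in the new frame. A pop or zero test inspects $\gamma_k$. After (new), $\mathsf{zero}$ or $\mathsf{reset}$, we write $\bot$ in the frame that is then on top.

The finite control holds the type, the control state of the focus, the last rule used and the top frame. Each position then has exactly the moves of the tableau node it represents. Frames have descriptions of polynomial size, which gives the time bound. ◁

**Lemma 6.2.** *If $X$ is given by an NFA with $m$ states, then $\pi_X$ is computed by a deterministic finite automaton with $2^{|Q|(m+1)}$ states. Each transition and output is computable in polynomial time.*

*Proof.* Add to the NFA a state $r_\varepsilon$ that accepts only $\varepsilon$. Write $L(r)$ for the language accepted from $r$. A set $Y$ of pairs $(q,r)$ represents $\bigcup_{(q,r)\in Y}\{q\}\times L(r)$.

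To apply $o[S]$, consider each $(q,r)\in Y$ and $(q,q')\in S$. For $\mathsf{pop}_\gamma$, produce $(q',r')$ for all $\gamma$-successors $r'$ of $r$. For $\mathsf{zero}$, produce $(q',r_\varepsilon)$ if $\varepsilon\in L(r)$. For $\mathsf{reset}$, produce $(q',r_\varepsilon)$ if $L(r)\ne\emptyset$. The output at $Y$ is the set of all $q$ paired with some $r$ such that $L(r)\neq\emptyset$. ◁

### 6.2 Checking Consistency of an ABox w.r.t. a TBox

> **Algorithm 1.**
> Input: an ABox $\mathcal A$ and a TBox $\Gamma$.
> Output: *true* iff $\mathcal A$ is consistent w.r.t. $\Gamma$.
>
> 1. For each typing of $\mathcal A$:
>    - (a) compute NFAs for the sets $X_a$;
>    - (b) decide for each $a$ whether the tableau for $(t_a,X_a)$ has a consistent marking;
>    - (c) if all of them do, return *true*.
> 2. Return *false*.

**Theorem 6.3.** *Consistency of an ABox w.r.t. a TBox in RPDL is 2ExpTime-complete. Algorithm 1 decides it in doubly exponential time, and in exponential time when no automaton occurs in the input.*

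*Proof.* Correctness follows from Theorems 4.1 and 5.1. There are exponentially many typings.

For Step 1(b), replace $\bar e$ in Lemma 6.1 by the corresponding state of the automaton of Lemma 6.2. This gives a pushdown Büchi game of exponential size. Such games can be solved in time exponential in their size [27].

If no automaton occurs in the input, all stacks are empty. The tableau is then a finite game of exponential size, which can be solved in time polynomial in that size.

Finally, $\varphi$ is satisfiable iff $\{a{:}\varphi\}$ is consistent w.r.t. $\emptyset$, and satisfiability in RPDL is 2ExpTime-hard [21]. ◁

### 6.3 Realizability for a Fixed Query

We now fix $\Gamma$ and $\mathit{cl}$, and hence $B$, and speed up Step 1(b). We use the following standard facts [13]:

- On full labeled trees of fixed finite branching, sentences of monadic second-order logic (MSO) are equivalent to parity tree automata.
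- Alternating and deterministic parity word automata both recognize exactly the $\omega$-regular languages.
- Finite parity games with a fixed number of priorities can be solved in polynomial time.

Let $\mathcal T_X$ be the full tree whose directions are the elements of $E$ and the frames. Label each node $\bar e\in E^*$ by $\pi_X(\bar e)$, and all other nodes by $\emptyset$.

**Lemma 6.4.** *For each type $t$ there is an MSO sentence that, for every obligation set $X$, holds in $\mathcal T_X$ iff $(t,X)$ is realizable. If $X$ is given by an NFA with $m$ states, realizability can be decided in time $2^{O(m)}$.*

*Proof.* Code a position of the game of Lemma 6.1 by the node $\bar eF_0\cdots F_k$ and a value from a fixed finite set. A move changes a bounded suffix of this node and reads at most one label, so the move relation is MSO-definable. The winning region of a Büchi game is a nested greatest and least fixed point of operators defined from the moves. It is therefore MSO-definable too. Theorem 4.1 gives the first claim.

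By Lemma 6.2, $\mathcal T_X$ is the unfolding of a graph of size $2^{O(m)}$. The product of this graph with a fixed parity tree automaton is a game with a fixed number of priorities. ◁

Suppose now that all automata in the query have slender stack sets. Let $C$ be the set of configurations that $B$ can reach from $(\iota,\varepsilon)$ on some word. Every $X_a$ is contained in $C$. A stack occurring in $C$ is empty or belongs to one of the stack sets. By Fact 2.1 and Lemma 2.2, $C$ is therefore a finite union of *rays*

$$C_j=\{(q_j,x_jy_j^nz_j)\mid n\ge0\},\qquad j\in J.$$

A ray has at most one configuration of each stack height. For $X\subseteq C$, define an $\omega$-word $\chi_X$ over $2^J$ by putting $j\in\chi_X(h)$ iff $X\cap C_j$ has a configuration of height $h$.

**Lemma 6.5.** *Suppose that all automata in the query have slender stack sets. For each type $t$ there is an $\omega$-regular language $W_t$ such that, for all obligation sets $X\subseteq C$, the pair $(t,X)$ is realizable iff $\chi_X\in W_t$. If $X$ is given by an NFA, this can be decided in polynomial space.*

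*Proof.* Fix $q$ and $j$. A finite automaton reading $\bar e$ and $s$ in parallel, with the shorter word padded, can check that $s\in x_jy_j^*z_j$ and $q\in\mathrm{st}((q_j,s)\bar e)$. It guesses one transition from each letter of $\bar e$. The $i$-th letter pops the $i$-th symbol of $s$ until the stack is exhausted or reset, and afterwards the stack is empty.

Projecting $s$ to its length gives a finite automaton on pairs $(\bar e,1^h)$. We have $q\in\pi_X(\bar e)$ iff, for some $h$ and $j\in\chi_X(h)$, the automaton for $q$ and $j$ accepts $(\bar e,1^h)$.

Consider the tree with the same nodes as $\mathcal T_X$ in which every node of depth $h$ is labeled by $\chi_X(h)$. The condition just stated is MSO-definable in this tree, since it can be evaluated along any branch through $\bar e$. By Lemma 6.4, realizability is a fixed MSO property of this tree. On trees labeled by levels, a parity tree automaton acts as an alternating parity automaton on the word of labels. This gives $W_t$.

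Each set $\{h\mid j\in\chi_X(h)\}$ has a unary NFA of polynomial size. Run the subset constructions of these NFAs together with a fixed deterministic parity automaton for $W_t$. The combined state has polynomial size and evolves deterministically. Its eventual cycle, and the priorities on it, can be found in polynomial space. ◁

## 7 On the Instance Checking Problem

### 7.1 Classification by Stack Sets

Call a language $L$ of words over atomic programs *matching* if there are words $x,u,y,v,z$ such that, for all $i,j\ge0$,

$$xu^iyv^jz\in L\iff i=j .$$

The next two lemmas are proved in Appendix B.

**Lemma 7.1.** *If $A$ is test-free and $L(A)$ is matching, then instance checking in $\mathrm{PDL}(\{A\})$ is PSpace-hard in data complexity.*

**Lemma 7.2.** *Let $K$ be an infinite suffix-closed regular set. Some deterministic test-free automaton with stack set contained in $K$ has a matching language. If $K$ is not slender, there is also a deterministic test-free automaton $A$ with stack set contained in $K$ such that instance checking in $\mathrm{PDL}(\{A\})$ is ExpTime-hard in data complexity.*

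**Theorem 7.3.** *Let $K$ be a nonempty suffix-closed regular set of stacks. The data complexity of instance checking in $\mathrm{PDL}_K$ is*

1. *coNP-complete if $K$ is finite;*
2. *PSpace-complete if $K$ is infinite and slender;*
3. *ExpTime-complete otherwise.*

*For full RPDL it is ExpTime-complete.*

*Proof.* Apply Algorithm 1 to $\mathcal A\cup\{a{:}\neg\varphi\}$. A typing has polynomial size, and Step 1(a) takes polynomial time. Lemma 6.4 gives the ExpTime bound for every RPDL query. Lemma 6.5 gives the PSpace bound for slender $K$.

If $K$ is finite, the pairs $(t_a,X_a)$ range over a fixed finite set, so Step 1(b) is a table lookup. Guessing the typing puts consistency in NP.

Hardness for coNP holds already for PDL [22, 25]. The other lower bounds follow from Lemmas 7.1 and 7.2. ◁

### 7.2 Non-Regular Programs with coNP Data Complexity

An unbounded stack does not by itself destroy the coNP bound. When the language is not matching, gaps in an obligation set can be filled in without changing its effect. For a configuration $c$ of an automaton, let $L(c)$ be the set of words accepted from $c$.

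**Lemma 7.4.** *Let $A$ be deterministic and test-free, with $L(A)$ not matching. Suppose that $y\ne\varepsilon$ and all configurations $c_n=(q,xy^nz)$, $n\ge0$, are reachable. Then there are constants $D,N\ge1$ with the following property. If $S\subseteq\mathbb N$ is infinite and has at least $N$ elements smaller than $n$ and congruent to $n$ modulo $D$, then*

$$L(c_n)\subseteq\bigcup_{m\in S}L(c_m).$$

*Proof.* A *descent* is a word with well-matched calls and returns, followed by one more return. Reading a descent removes the top stack symbol, if there is one, and inspects nothing below it. A *block* is a product of $|y|$ descents.

For a product $w$ of $k$ blocks, let $f_w$ be the partial map on control states induced by reading $w$ while popping $y^k$. Let $g_w$ be the partial action of $w$ on the finitely many configurations whose stack is a suffix of $z$. Then $\eta(w)=(f_w,g_w)$ is a morphism into a finite monoid $H$. Let $r$ be the number of control states of $A$, and put $D=(|H|+r)!$ and $N=|H|^2+1$.

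Fix a product $v_0$ of $|x|$ descents and a word $v_1$. For products $w,w'$ of blocks we have two facts.

- **(I)** If $w$ has $m$ blocks, then whether $v_0ww'v_1\in L(c_m)$ depends only on $\eta(w)$ and $\eta(w')$. Indeed, the stack after $v_0w$ is $z$.
- **(II)** If $w$ has $k$ blocks and $m\ge k+|v_1|$, then whether $v_0wv_1\in L(c_m)$ depends only on $\eta(w)$. Indeed, of the remaining stack, $v_1$ inspects only copies of $y$.

Suppose that $v\in L(c_n)$, but $v\notin L(c_m)$ for all $m\in S$. We show that $L(A)$ is matching.

The word $v$ has more than $|xy^n|$ unmatched returns, since otherwise it would belong to $L(c_m)$ for all $m\ge n$. So $v=v_0wv_1$, where $v_0$ consists of $|x|$ descents and $w$ of $n$ blocks.

For each of the $N$ given elements $m$ of $S$, cut $w$ after $m$ blocks and take the $\eta$-values of the two parts. Two elements $m_1<m_2$ give the same pair. Hence $w=w_1w_2w_3$, where $w_1$ has $m_1$ blocks, $w_3$ has $n-m_2=\kappa D$ blocks with $\kappa\ge1$, and

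$$\eta(w_1w_2)=\eta(w_1),\qquad \eta(w_2w_3)=\eta(w_3).$$

A shortest nonempty product of blocks with value $\eta(w_2)$ has at most $|H|$ blocks. Some power $u$ of it therefore has exactly $D$ blocks, and $\eta(w_1u)=\eta(w_1)$ and $\eta(uw_3)=\eta(w_3)$. In particular, $\eta(w_1u^kw_3)=\eta(w)$ for all $k$.

Put $V_k=v_0w_1u^kw_3v_1$ and $d_l=c_{m_1+lD}$. Then:

- If $l\le k$, then $V_k\notin L(d_l)$, by (I) and $v\notin L(c_{m_1})$.
- If $l=k+\kappa$, then $V_k\in L(d_l)$, by (I) and $v\in L(c_n)$.
- If $l\ge k+\kappa+|v_1|$, then $V_k\notin L(d_l)$, by (II) and $v\notin L(c_m)$ for a large $m\in S$.

With $\mu=\kappa+|v_1|$, it follows that $V_{\mu j}\in L(d_{\kappa+\mu i})$ iff $i=j$.

It remains to find words leading to the configurations $d_{\kappa+\mu i}$. Take a run from the initial configuration to $d_\kappa$, and note that $m_1+\kappa D\ge r$. For each $0\le h\le r$, consider the last moment at which the stack has height $|y^hz|$. The stack is then $y^hz$, and this part of it is never inspected again.

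Two of these moments have the same control state. The factor read between them pushes $y^d$ for some $1\le d\le r$, and it can be repeated. Since $d$ divides $D$, there are words $x',u',y'$ such that $x'u'^{\,i}y'$ leads to $d_{\kappa+\mu i}$ for every $i$. As $A$ is deterministic,

$$x'\,u'^{\,i}\,(y'v_0w_1)\,(u^\mu)^j\,(w_3v_1)\in L(A)\iff i=j .$$

So $L(A)$ is matching, a contradiction. ◁

**Theorem 7.5.** *Let $\mathcal C$ be a set of deterministic test-free automata with slender stack sets. The data complexity of instance checking in $\mathrm{PDL}(\mathcal C)$ is PSpace-complete if $L(A)$ is matching for some $A\in\mathcal C$, and coNP-complete otherwise.*

*Proof.* The first case follows from Lemmas 6.5 and 7.1. In the second case coNP-hardness is inherited from PDL. For the upper bound we guess the typing, so it suffices to decide realizability in polynomial time when $X\subseteq C$ is given by an NFA with $m$ states.

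Consider an infinite ray $\{c_n\mid n\ge0\}$. It consists of reachable configurations of a copy of some $A\in\mathcal C$. Let $D$ and $N$ be its constants from Lemma 7.4, and let $S=\{n\mid c_n\in X\}$.

The part of $S$ in one residue class modulo $D$ has a unary NFA with $mD$ states. If this part is finite, its elements are smaller than $mD$. If it is infinite, it contains an infinite arithmetic progression with first term below $2mD$ and difference at most $mD$. It then has $N$ elements below $\theta=(N+1)mD$.

Add to $X$ every $c_n$ such that $n\ge\theta$ and the residue class of $n$ meets $S$ infinitely often. Do this for all infinite rays, and call the result $X'$.

A configuration $c$ in a copy of $A$ accepts at a state $w$ iff some word of $L(c)$ labels a path from $w$ to a state at which $B$ can leave that copy and accept. Leaving the copy resets the stack. Hence, by Lemma 7.4, whenever an added configuration accepts at $w$, so does some member of $X$. Thus $(t,X)$ is realizable iff $(t,X')$ is.

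Above a height linear in $m$, the set $X'$ coincides with a union of whole residue classes of rays. There are only finitely many such unions, each a fixed regular set, and we can determine the right one in polynomial time. So $\chi_{X'}$ is ultimately periodic, with a prefix of linear length and a period of bounded length, both computable in polynomial time. Its membership in $W_t$ can then be tested in polynomial time. ◁

**Example 7.6.** Let $\sigma$ be a call and $\rho$ a return. Each language below has a deterministic automaton that uses its stack as a counter.

The language $\{\sigma^n\rho^n\mid n\ge0\}$ is matching, so it gives PSpace-completeness.

The languages $\{\sigma^m\rho^n\mid n\le m\}$ and $\{\sigma^m\rho^n\mid m\ne n\}$ give coNP-completeness. To see this, suppose one of them were matching. All words $xu^iyv^jz$ would lie in $\sigma^*\rho^*$, so membership would be determined by the number of calls minus the number of returns. This number is an affine function of $(i,j)$. No affine function on $\mathbb N^2$ is nonnegative exactly on the diagonal, or nonzero exactly on the diagonal.

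## 8 Deterministic Atomic Programs

The rule (new) gives each diamond its own branch. Number restrictions take away this freedom. For regular programs that is harmless [6], but for recursive programs it causes undecidability. (A preliminary version of the conference paper underlying [2] announced decidability under functionality. The journal version does not make that claim.)

Let $\sigma$ be a call and $\rho,\rho'$ be returns. Let $A$ accept $\{\sigma^nw\mid n\ge1,\ w\in\{\rho,\rho'\}^n\}$.

**Theorem 8.1.** *Satisfiability in $\mathrm{PDL}(\{A\})$ is undecidable over models in which $\sigma$, $\rho$ and $\rho'$ are partial functions.*

*Proof.* An *incrementing counter automaton* has finitely many locations and counters $1,\dots,k$. Each transition $e$ increments, decrements or zero-tests one counter. Let $d_e(i)\in\{-1,0,1\}$ be its nominal effect on counter $i$. The transition can lead from $\nu\in\mathbb N^k$ to $\nu'\in\mathbb N^k$ iff $\nu'(i)\ge\nu(i)+d_e(i)$ for all $i$, and $\nu(i)=0$ if $e$ tests $i$.

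It is undecidable whether such an automaton has a run that visits accepting locations infinitely often [8, Theorem 2.9]. We may allow any initial valuation, since a step possible from some valuation is also possible from zero.

Call counters and transitions *letters*, and use a proposition $p_g$ for each letter $g$. A letter is an *$i$-demand* if it is $i$ or increments $i$. It is an *$i$-supply* if it is $i$ or decrements $i$. We also use propositions $s_1,\dots,s_k$. The *spine* is the $\sigma$-path from the initial state. Our formula states the following.

1. Every reachable state carries at most one letter. The spine is infinite and spells $w_0e_0w_1e_1\cdots$, where $w_j\in\{1,\dots,k\}^*$. The transitions $e_0e_1\cdots$ form a path from the initial location that visits accepting locations infinitely often. If $e_j$ tests $i$, then $i$ does not occur in $w_j$.
2. A spine state with letter $g$ satisfies $[A]p_g$. It has a $\rho$- or $\rho'$-successor only if $g$ is a transition.
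3. A spine state carrying an $i$-demand satisfies $\langle A\rangle s_i$.
4. Every nonempty $(\rho\cup\rho')$-path from a spine state to an $s_i$-state has a label $\rho^h\rho'^{\,h'}$ with $h,h'\ge1$. Its state at depth $h$ carries an $i$-supply, and no state at depths $1,\dots,h-1$ carries a transition. Among its states of positive depth, exactly one carries a transition and only the last satisfies $s_i$.

Condition 1 is expressible in PDL because $\sigma$ is deterministic. Condition 4 forbids a regular set of paths, so it is also expressible in PDL.

Suppose the formula has a model. By Condition 2, a state at depth $h\le n$ below spine position $n$ carries the letter of position $n-h$. Consider an $i$-demand at a position $m$ within $w_je_j$. By Condition 3, there is an $s_i$-state at depth $n-m$ below some position $n>m$, and position $n$ carries a transition. Exactly one of the positions $m,\dots,n-1$ carries a transition, so $n$ is the position of $e_{j+1}$.

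By Condition 4, the path to this $s_i$-state determines an $i$-supply at position $n-h$, within $e_jw_{j+1}$. Two different $i$-demands in $w_je_j$ determine different supplies. Otherwise, by determinism, one path would contain two $s_i$-states. Hence

$$|w_{j+1}|_i\ge|w_j|_i+d_{e_j}(i),$$

where $|w|_i$ counts the occurrences of $i$ in $w$. The spine therefore codes an accepting run.

Conversely, write an accepting run on a spine. Below each $e_{j+1}$ attach a $\rho$-path of length $|w_{j+1}|+1$. For each $i$, choose an injection from the $i$-demands in $w_je_j$ to the $i$-supplies in $e_jw_{j+1}$. Each of these demands lies strictly before its supply, and each position supplies at most one counter.

At the depth corresponding to a chosen supply, start a $\rho'$-path and continue it to the depth corresponding to the demand. Make $s_i$ true at its end. Label all new states as Condition 2 requires. The resulting model is deterministic and satisfies Conditions 1–4. ◁

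## 9 Conclusions

ABoxes can be added to recursive PDL without raising its combined complexity, whereas nominals, converse and counting each make it undecidable. All that a named state inherits from the rest of the ABox is a regular set of pushdown configurations. The possible shapes of this set determine the data complexity, and the coNP-completeness theorem of [22] lies in the first of the three resulting cases.

For deterministic test-free programs with slender stack sets, Theorem 7.5 gives the exact extent of the coNP bound, unless NP = PSpace. For other programs we have classified the logics $\mathrm{PDL}_K$, but not each program separately. We leave that finer classification open.

## References

1. R. Alur, P. Madhusudan. Visibly pushdown languages. *STOC*, 2004.
2. B. Bednarczyk. Exploring non-regular extensions of propositional dynamic logic with description-logics features. *Log. Methods Comput. Sci.* 20(2), 2024.
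3. B. Bednarczyk. Data complexity in expressive description logics with path expressions. *IJCAI*, 2024.
4. J. R. Büchi. Regular canonical systems. *Arch. Math. Logik Grundlag.* 6, 1964.
5. J.-Y. Cai, M. Furst. PSPACE survives constant-width bottlenecks. *Int. J. Found. Comput. Sci.* 2(1), 1991.
6. D. Calvanese, T. Eiter, M. Ortiz. Regular path queries in expressive description logics with nominals. *IJCAI*, 2009.
7. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.
8. S. Demri, R. Lazić. LTL with the freeze quantifier and register automata. *ACM Trans. Comput. Log.* 10(3), 2009.
9. J. Esparza, D. Hansel, P. Rossmanith, S. Schwoon. Efficient algorithms for model checking pushdown systems. *CAV*, 2000.
10. M. Fischer, R. Ladner. Propositional dynamic logic of regular programs. *J. Comput. Syst. Sci.* 18(2), 1979.
11. S. Göller. *Computational Complexity of Propositional Dynamic Logics*. PhD thesis, Leipzig, 2008.
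12. S. Göller, M. Lohrey. Branching-time model checking of one-counter processes. *STACS*, 2010.
13. E. Grädel, W. Thomas, T. Wilke (eds.). *Automata, Logics, and Infinite Games*. LNCS 2500, 2002.
14. D. Harel, A. Pnueli, J. Stavi. Propositional dynamic logic of nonregular programs. *J. Comput. Syst. Sci.* 26(2), 1983.
15. D. Harel, D. Raz. Deciding properties of nonregular programs. *SIAM J. Comput.* 22(4), 1993.
16. U. Hertrampf, C. Lautemann, T. Schwentick, H. Vollmer, K. Wagner. On the power of polynomial time bit-reductions. *Structure in Complexity Theory*, 1993.
17. B. Hollunder. Consistency checking reduced to satisfiability of concepts in terminological systems. *Ann. Math. Artif. Intell.* 18, 1996.
18. J. C. Jung, C. Lutz, M. Martel, T. Schneider. Querying the unary negation fragment with regular path expressions. *ICDT*, 2018.
19. T. Koren, A. Pnueli. There exist decidable context-free propositional dynamic logics. *Logics of Programs*, 1983.
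20. M. Lange, C. Stirling. Focus games for satisfiability and completeness of temporal logic. *LICS*, 2001.
21. C. Löding, C. Lutz, O. Serre. Propositional dynamic logic with recursive programs. *J. Log. Algebr. Program.* 73, 2007.
22. L. A. Nguyen, A. Szałas. Optimal tableau decision procedures for PDL. arXiv:0904.0721, 2009.
23. G. Păun, A. Salomaa. Thin and slender languages. *Discrete Appl. Math.* 61(3), 1995.
24. V. Pratt. A near-optimal method for reasoning about action. *J. Comput. Syst. Sci.* 20(2), 1980.
25. A. Schaerf. Reasoning with individuals in concept languages. *Data Knowl. Eng.* 13(2), 1994.
26. O. Serre. Parity games played on transition graphs of one-counter processes. *FoSSaCS*, 2006.
27. I. Walukiewicz. Pushdown processes: games and model-checking. *Inf. Comput.* 164(2), 2001.

## Appendix A. Soundness and Completeness

### A.1 Soundness

**Lemma A.1.** *If $(t_0,X_0)$ is realizable, then its tableau has a consistent marking.*

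*Proof.* Fix a model and a state that realize the pair. We build a marking and attach a state $w$ of the model to each node with contents $t,X,c$. We maintain that $w$ has type $t$, that no member of $X$ accepts at $w$, and that $c$, if present, accepts at $w$.

This holds at the root, and (new) and (continue) preserve it with the same $w$.

At an "or"-node, take an accepting run from $(w,c)$ with the fewest atomic steps. If it has none, choose (done). Otherwise its first atomic step reads some $\sigma$ and leads to some $(w',c')$. Choose (trans) with $\sigma$, $c'$ and the type $t'$ of $w'$. If a member of $XR_\sigma T_{t'}$ accepted at $w'$, a member of $X$ would accept at $w$. So the invariant is preserved.

Final configurations accept everywhere, which gives local consistency. As long as (new) is not used, each application of (trans) decreases the least number of atomic steps that the focus needs to accept. This gives global consistency. ◁

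### A.2 Typed Graphs

**Lemma A.2.** *Suppose that in a typed graph*

- *(a) $(i_\delta,\varepsilon)$ accepts at $w$ for every diamond formula $\delta\in\lambda(w)$, and*
- *(b) $(\iota,\varepsilon)$ accepts nowhere.*

*Interpret each proposition $p$ by $\{w\mid p\in\lambda(w)\}$. Then each $\varphi\in\mathit{cl}$ holds at $w$ iff $\varphi\in\lambda(w)$. In particular, the model validates $\Gamma$.*

*Proof.* We use induction on $\varphi$. The atomic and Boolean cases are immediate. For a diamond formula $\delta$, conditions (a) and (b) imply that $\delta\in\lambda(w)$ iff $(i_\delta,\varepsilon)$ accepts at $w$. The tests of $B_\delta$ are $\top$ or proper subformulas of $\delta$, so they are evaluated correctly. Acceptance is therefore equivalent to the truth of $\delta$. ◁

### A.3 Completeness

**Lemma A.3.** *If the tableau for $(t_0,X_0)$ has a consistent marking, then $(t_0,X_0)$ is realized at the root of a tree-shaped model.*

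*Proof.* Take the "and"-nodes of the marking as vertices, with their types. Draw a $\sigma$-edge from a vertex to each grandchild obtained by (trans) with $\sigma$. This is a typed tree.

Let $\delta\in\lambda(w)$. From $w$, follow (new) for $\delta$ and afterwards always follow (continue). By global consistency this branch is finite, so it ends with (done). Its foci describe an accepting run from $(w,(i_\delta,\varepsilon))$. This proves (a) of Lemma A.2.

Let $X_w$ be the obligation set of the vertex $w$. It contains $(\iota,\varepsilon)$ and is closed under $T_{\lambda(w)}$. Also $X_wR_\sigma\subseteq X_{w'}$ for every $\sigma$-edge $(w,w')$. A run that starts in one of these sets therefore stays in them, and by local consistency it does not accept. This proves (b), and shows that no member of $X_0$ accepts at the root. Now apply Lemma A.2. ◁

Lemmas A.1 and A.3 prove Theorem 4.1.

### A.4 Proof of Theorem 5.1

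Given a model of $\mathcal A$ and $\Gamma$, let $t_a$ be the type of the state named $a$. Runs on the typed ABox map to runs on the model. If a member of $X_a$ accepted at $a$, then $(\iota,\varepsilon)$ would accept at some named state, which is impossible. So every $(t_a,X_a)$ is realizable.

Conversely, use Theorem 4.1 to realize the pairs $(t_a,X_a)$ at the roots $w_a$ of disjoint trees. Add a $\sigma$-edge from $w_a$ to $w_b$ for each assertion $\sigma(a,b)$. Condition (a) of Lemma A.2 holds, because adding edges preserves accepting runs.

For (b), consider a finite run from $(w,(\iota,\varepsilon))$. If it uses no added edge, it stays in one of the original models and does not accept. Otherwise it visits only roots up to its last added edge, since no root is reachable from a non-root. After that edge it is at some $(w_a,c)$ with $c\in X_a$, and it then stays in the tree of $a$. Again it does not accept.

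By Lemma A.2, the resulting model validates $\Gamma$ and satisfies $\mathcal A$. ◁

## Appendix B. Lower Bounds

Inconsistency is instance checking for the formula $\bot$, and PSpace and ExpTime are closed under complement. It therefore suffices to prove hardness of consistency w.r.t. a fixed TBox.

### B.1 Hardness for PSpace

**Lemma B.1.** *There are a finite alphabet $\Theta$ and a regular language $U\subseteq\Theta^*$ for which the following problem is PSpace-hard. The input is a word $\xi\in\Theta^\omega$, with the positions of each letter given as a finite union of arithmetic progressions written in unary. The question is whether some prefix of $\xi$ belongs to $U$.*

*Proof.* We use the serializability of PSpace [5, 16]. For each language in PSpace there are a regular language $U_0\subseteq\Xi^*$, a polynomial $p$, and a polynomial-time function $f$ with values in $\Xi$, such that $w$ belongs to the language iff

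$$\ell_w=f(w,0)\,f(w,1)\cdots f(w,2^{p(|w|)}-1)\in U_0 .$$

Fix these data for a PSpace-complete language. By marking last letters, we may assume that $\ell_w$ and all words of $U_0$ have exactly one marked letter, at the end. Then $\ell_w\in U_0$ iff some prefix of $\ell_w^\omega$ is in $U_0$.

Translate a circuit for $f(w,\cdot)$ into a 3-CNF with variables $z_1,\dots,z_r$. The first $p(|w|)$ variables are the input bits, most significant first, and the others are the gates. In lexicographic order, the satisfying assignments correspond to the positions of $\ell_w$. The letter at a position is coded by a bounded number of variables.

Split the first $r(r+1)/2$ primes into consecutive groups $G_1,\dots,G_r$ with $|G_j|=j$. These primes are polynomially bounded in $r$. Let $P_j$ be the product of $G_j$, and let $P=P_1\cdots P_r$. Then $P_1=2$ and $P_{j+1}\ge2P_j$. Hence

$$n(\bar z)=\sum_{j=1}^r z_j\,P/P_j$$

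is smaller than $P$ and is strictly increasing in the lexicographic order on $\{0,1\}^r$. Modulo any prime of $G_j$, we have $n(\bar z)\equiv z_jP/P_j$ and $P/P_j\not\equiv0$.

For $n\in\mathbb N$, let $b_j(n)$ be $0$ if the least prime of $G_j$ divides $n$, and $1$ otherwise. Consider the following checks on $n$:

- for each $j$ and each prime of $G_j$, that $n\equiv b_j(n)P/P_j$ modulo this prime;
- for each clause, that $b_1(n),\dots,b_r(n)$ satisfy it.

By the Chinese remainder theorem, $n$ passes all checks iff $n\equiv n(\bar z)\pmod P$ for a satisfying assignment $\bar z$. In that case $b_j(n)=z_j$ for all $j$. Let $\ell(n)\in\Xi$ be the letter coded by the bits $b_j(n)$, with a default value for invalid codes. As $n$ runs through the numbers that pass all checks, the letters $\ell(n)$ spell $\ell_w^\omega$.

Let $h$ be the number of checks and $\Theta=\Xi\cup\{\mathit{yes},\mathit{no}\}$. The word $\xi$ has one segment of length $h+1$ for each $n=0,1,\dots$. This segment lists the outcomes of the checks on $n$, followed by $\ell(n)$.

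Each entry of a segment depends on $n$ only modulo a product of boundedly many of our primes. So the positions of each letter form a union of polynomially many progressions with polynomially bounded first terms and differences. These can be computed in polynomial time.

Let $U$ consist of those products of words from $\{\mathit{yes},\mathit{no}\}^*\Xi$ in which the last letters of the factors without $\mathit{no}$ form a word of $U_0$. This language is regular and independent of $w$. Some prefix of $\xi$ is in $U$ iff $\ell_w\in U_0$. ◁

*Proof of Lemma 7.1.* Let $x,u,y,v,z$ witness that $L(A)$ is matching. The words $u$ and $v$ are necessarily nonempty. Replacing $y$ and $z$ by $uy$ and $vz$, we may assume that these are nonempty too.

Obtain a program $\beta$ from a regular expression for $U$ by replacing each letter $g$ with $(\langle z\rangle\neg p'_g)?;v$. The fixed TBox consists of

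$$p\to\langle\beta\rangle\top\qquad\text{and}\qquad p_g\to[A]p'_g\quad(g\in\Theta).$$

Given $\xi$, let $S_g=\{n\mid\xi(n)\ne g\}$, which is a union of the given progressions. The ABox contains $o{:}p$ for a state variable $o$. For each $g$ and each progression $r+d\mathbb N$ of $S_g$, it has a fresh state variable satisfying $p_g$. From this variable a path labeled $xu^r$ leads to the base of a fresh cycle labeled $u^d$, and from that base a path labeled $y$ leads to $o$. The paths from $p_g$-variables to $o$ thus spell exactly the words $xu^ny$ with $n\in S_g$.

Suppose the ABox has a model. A $\beta$-path from $o$ gives a word $g_0\cdots g_{k-1}\in U$. For each $n<k$, some path labeled $v^nz$ leads from $o$ to a state where $p'_{g_n}$ fails. Since $xu^nyv^nz\in L(A)$, we have $n\notin S_{g_n}$. Thus $g_0\cdots g_{k-1}$ is a prefix of $\xi$.

Conversely, suppose some prefix of $\xi$ is in $U$. Attach to $o$ an infinite path labeled $v^\omega$. After each prefix $v^n$, attach a fresh path labeled $z$, ending in a state $e_n$. Make $p'_g$ false exactly at those $e_n$ with $\xi(n)=g$. Make $p$ and the $p_g$ true only where asserted.

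Then $\langle\beta\rangle\top$ holds at $o$. If $\xi(n)=g$, every path from a $p_g$-variable to $e_n$ spells $xu^iyv^nz$ with $i\in S_g$. Since $i\ne n$, this word is not in $L(A)$. So the TBox is valid. ◁

### B.2 Proof of Lemma 7.2

Take one call for each stack symbol, an internal program $\#$ and a return $\rho$. Let $\lceil s\rceil$ be the sequence of calls corresponding to the symbols of $s$ from bottom to top, followed by $\#$.

Both automata below begin by reading $\lceil s\rceil$ and pushing $s$. They track a deterministic finite automaton for the reversal of $K$ and refuse any push that leaves $K$. After $\#$ they never push. As $K$ is suffix-closed, they can build every $s\in K$, and their stack sets are contained in $K$.

The first automaton accepts $\{\lceil s\rceil\rho^{|s|+1}\mid s\in K\}$ by popping $s$ and then applying $\mathsf{zero}$. Since $K$ is infinite, it contains some $xy^*z$ with $y\ne\varepsilon$. The word $\lceil xy^iz\rceil\rho^{j|y|}\rho^{|xz|+1}$ is accepted iff $i=j$. So the language is matching.

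Now let $K$ be non-slender. Take $xu^*yv^*z\subseteq K$ from Lemma 2.2, with $|u|=|y|=|v|=l$ and $u\ne y$.

*The source problem.* An *alternating queue machine* has existential, universal, accepting and rejecting states. For each existential or universal state $q$ and each symbol $g$, it has a nonempty set $\Delta(q,g)$ of pairs $(q',g')$. A move removes the front symbol $g$, appends $g'$ and enters $q'$.

By rotating its queue once per step, such a machine simulates an alternating Turing machine with linearly bounded tape. By [7] and padding, there is therefore a fixed queue machine for which acceptance from a given nonempty initial queue is ExpTime-hard. By adding a step counter, we may assume that all computations from the queues in question are finite.

*The automaton.* Use an internal program $\theta_{g,g'}$ for a move that removes $g$ and appends $g'$. Let $A$ accept the words

$$\lceil xu^iyv^jz\rceil\;\rho^{|x|}\;\theta_0\rho^l\,\theta_1\rho^l\cdots\theta_{i+j}\rho^l\;\rho^{|z|+1}\qquad(i,j\ge0)$$

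in which each $\theta_k$ is such an internal program and the symbol appended by $\theta_i$ differs from the symbol removed by $\theta_{i+j}$.

After popping $x$, the automaton pops $l$ symbols for each $\theta_k$. It recognizes $\theta_i$ as the first letter for which these symbols spell $y$ instead of $u$, and it remembers this letter. It then expects copies of $v$ and remembers the latest letter. When a further return comes in place of an internal program, it pops $z$, applies $\mathsf{zero}$, and compares the two letters. This automaton is deterministic and test-free.

*The reduction.* The fixed TBox contains $p\to[A]\bot$, the formula $\neg p_q$ for each rejecting $q$, and

$$p_q\to\bigvee_g\ \bigodot_{(q',g')\in\Delta(q,g)}\langle\theta_{g,g'};\rho^l\rangle\big(p_{q'}\wedge\langle\rho^{|z|+1}\rangle\top\big)$$

for each existential or universal $q$. Here $\bigodot$ is disjunction if $q$ is existential and conjunction if $q$ is universal.

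Let the initial state be $q_0$ and the initial queue be $g_0\cdots g_{n-1}$. The ABox contains $a{:}p$ and $b{:}p_{q_0}$. It also contains a path from $a$ to $b$ with one loop, such that the paths from $a$ to $b$ spell exactly

$$\lceil xu^iyv^nz\rceil\,\rho^{|x|}\,\theta_{g_0,g_0}\rho^l\cdots\theta_{g_{n-1},g_{n-1}}\rho^l\qquad(i\ge0).$$

It has $O(n)$ assertions.

Suppose the ABox has a model. Follow witnesses of the TBox diamonds from $b$, and number the moves $\theta_0,\theta_1,\dots$, starting with the $n$ moves in the ABox. After each $\theta_k\rho^l$ with $k\ge n$ there is a path labeled $\rho^{|z|+1}$. Traversing the loop $k-n$ times and using $[A]\bot$ at $a$, we see that $\theta_k$ removes the symbol appended by $\theta_{k-n}$.

Since $\Delta(q,g)$ is nonempty, the symbol $g$ chosen in each outer disjunction is therefore the true front of the queue. The witnesses follow one move from each existential configuration and all moves from each universal one, and they never reach a rejecting state. All computations are finite, so the machine accepts.

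Conversely, attach an accepting computation tree at $b$. Represent each move by a fresh path labeled $\theta_{g,g'}\rho^l$. At its end, make the appropriate $p_{q'}$ true and attach a fresh dead-end path labeled $\rho^{|z|+1}$. Let $p$ hold only at $a$.

The formulas for the $p_q$ are then valid. The stack $xu^iyv^jz$ determines $i$ and $j$, so a word of $L(A)$ read from $a$ must have $j=n$. But along every path, $\theta_{i+n}$ removes the symbol appended by $\theta_i$. Hence $[A]\bot$ holds at $a$, and the ABox is consistent. ◁
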